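# Symmetry Groups of Rational Transport Problems in Time Single-Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry-aware optimal transport begins by recovering a hidden group and its orbits. Comparing distance patterns finds the orbits only under a genericity condition, and the unrestricted problem contains graph isomorphism. We give a deterministic algorithm for exact rational data that needs neither genericity nor a free action. For $n$ labelled points with $b$-bit integer coordinates in dimension $d$, it computes the symmetry group, its orbits and a canonical form in time $2^{O(d)}\,n\,\mathrm{poly}(b,\log n)$. The best dependence on $d$ that we know of in earlier fixed-parameter algorithms is $d^{O(d)}$. As a result, the full symmetry group of a transport problem is computable from an integer cost matrix in polynomial time whenever its rank is logarithmic in its size. The same algorithm solves the lattice isomorphism problem in time $2^{O(d)}$ times a polynomial in the input size, improving the $d^{O(d)}$ bound of Haviv and Regev. The main step is an isometry-equivariant way to split any lattice with a bounded number of choices per dimension.

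## 1. Introduction

A transport problem that is invariant under a finite group reduces to a smaller problem on the orbits. Takeda et al. (2024) used this for cyclic groups with a known action. Zhang et al. (2026) treated general finite groups and set a more demanding goal: to extract the orbits and the algebraic structure from the cost matrix itself. Their procedure groups points that have the same multiset of costs. It assumes that the action is free and that distinct orbits have distinct multisets.

The second assumption can fail on very symmetric data. Place the root systems $D_4$ and $A_5$ in orthogonal subspaces, and use these 54 points as both source and target. Every point has inner products $2,1,0,-1,-2$ with multiplicities $1,8,36,8,1$. All patterns therefore agree, yet the two systems are different orbits.

Some dependence on the dimension is to be expected. A graph on $d$ vertices is encoded by the unit vectors $e_i$ and the sums $e_i+e_j$ over its edges, so a bound polynomial in $d$ would put graph isomorphism in P.

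For rational points, Evdokimov & Ponomarenko (1997) obtained time $2^{O(d^4)}$ times a polynomial in the input size. Arvind & Rattan (2016) improved the factor to $d^{O(d)}$, building on the $d^{O(d)}$ lattice isomorphism algorithm of Haviv & Regev (2014). Single-exponential algorithms are known for special cases, including hypergraphs on $d$ vertices (Luks, 1999; Schweitzer & Wiebking, 2019) and rotations of $\mathbb Z^d$ (Bennett et al., 2023). Babai's (2016) algorithm is quasipolynomial in $n$ in every dimension. For real coordinates, Kim & Rote (2016) test congruence in $O(n\log n)$ time in dimension four.

This paper makes three contributions.

**Exact symmetry recovery up to logarithmic dimension.** For integer point sets we compute the group, the orbits and a canonical form in time $2^{O(d)}n\,\mathrm{poly}(b,\log n)$ (Theorem 4.3). For integer cost matrices, the rank takes the place of $d$ (Theorem 5.1).

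**Lattice isomorphism in single-exponential time.** Isomorphism, automorphism groups and canonical forms of rank-$d$ lattices with integer Gram matrices are computable deterministically in time $2^{O(d)}\mathrm{poly}(b)$ (Corollary 5.4). To our knowledge, no such bound was known for general lattices.

**An equivariant splitting theorem.** Every lattice of rank $k\ge2$ has an equivariantly defined family of subspaces of some dimension $0<j<k$, with only $2^{O(\min(j,k-j))}$ members (Theorem 3.1).

The splitting theorem is the main new ingredient. Its proof uses known bounds on spherical codes and the classical passage from a code to the neighbours of one of its points. The group computations built on it adapt, from subsets to subspaces, the halving method and dynamic program of Luks (1999) and their canonical versions (Babai & Luks, 1983; Schweitzer & Wiebking, 2019). Representing a lattice by its Voronoi vectors follows Dutour Sikirić et al. (2020).

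## 2. Preliminaries

### 2.1. Transport Problems and Their Symmetries

Let $S,T$ be finite sets with probability vectors $p,q$ and cost matrix $C$, and put $N=|S|+|T|$. We consider

$$\min_{P\ge0}\ \langle C,P\rangle+\lambda\sum_{i,j}P_{ij}(\log P_{ij}-1)\quad\text{s.t.}\quad P\mathbf 1=p,\ \ P^\top\mathbf 1=q. \tag{1}$$

The case $\lambda=0$ is linear transport, and $\lambda>0$ is entropic transport. The *symmetry group* consists of all pairs of permutations of $S$ and $T$ that preserve $C$, $p$ and $q$.

### 2.2. Configurations and Lattices

A *configuration* is a set $X$ of $n$ points of $\mathbb Z^d$ with integer labels. The inner product is given by a positive definite integer matrix, and all input integers have at most $b$ bits. We assume that $V=\operatorname{span}X$ is nonzero.

An *isomorphism* of configurations is a linear isometry between their spans that matches the points and their labels. The isomorphisms of $X$ with itself form $\operatorname{Aut}(X)$. A *canonical form* is a string that agrees for two configurations exactly when they are isomorphic. A construction is *equivariant* if it commutes with isometries between its inputs.

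The notation $\tilde O$ hides factors polynomial in $b+\log n$, or in $b+\log N$ for transport problems. An *operation* is a computation taking time polynomial in $d$ and this quantity.

For a nonempty set $Y$, let $\operatorname{dir}Y$ be the span of its differences, and put $\dim Y=\dim\operatorname{dir}Y$. Then

$$\dim(Y\cup Y')\le\dim Y+\dim Y'+1. \tag{2}$$

The *fibres of $Y$ over* a subspace $F$ are the classes of points with the same orthogonal projection onto $F$.

We use three standard facts.

- **(F1)** A rank-$k$ lattice $L$ has fewer than $2^{k+1}$ Voronoi-relevant vectors. Their set $R(L)$ is equivariant, generates $L$, and contains all shortest nonzero vectors. It is computable deterministically in time $2^{O(k)}$ times a polynomial in the input size (Micciancio & Voulgaris, 2013).
- **(F2)** A lattice basis can be computed from integer generators in polynomial time. So can the intersection of a lattice with a rational subspace (Schrijver, 1986).
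- **(F3)** Membership in a permutation group given by generators is decidable in polynomial time. Given an orbit and a transversal, Schreier's lemma provides generators of the stabilizer (Seress, 2003).

## 3. Equivariant Splitting of Lattices

### 3.1. Splittings and Frames

Choosing basis vectors one at a time creates $2^kk!$ cases already for $\mathbb Z^k$. Choosing a subspace can be much cheaper.

**Theorem 3.1.** *There are an absolute constant $A$ and an equivariant rule with the following property. To each lattice $L$ of rank $k\ge2$, the rule assigns a nonempty family $\operatorname{Split}(L)$ of subspaces of $\operatorname{span}L$. They have a common dimension $j$ with $0<j<k$, and*

$$|\operatorname{Split}(L)|\le A^{\min(j,\,k-j)}. \tag{3}$$

*Each subspace is spanned by differences of shortest vectors. For a lattice with an integer Gram matrix, the family is computable in $2^{O(k)}$ operations.*

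Repeated splitting produces ordered orthogonal bases, which we call the *frames* of $L$. In rank one, the frames are the two generators. In higher rank, a frame is a frame of $L\cap U$ followed by a frame of $L\cap U^\perp$, for some $U\in\operatorname{Split}(L)$.

A *rung* of $L$ is a pair $(\operatorname{span}(f_1,\dots,f_{i-1}),\,f_i)$, where $f$ is a frame. A lattice may have $k^{\Omega(k)}$ frames, but it has few rungs.

**Lemma 3.2.** *If (3) holds in all ranks up to $k$, then a lattice of rank $k$ has at most $2kA^k$ rungs.*

The proof is in Appendix A.1. Theorem 3.1 is proved by induction on the rank, and its construction uses the rungs of smaller lattices.

### 3.2. Constructing the Splitting

The construction repeatedly chooses a point and passes to its neighbours at a suitable distance. After $t$ such steps, the remaining points form, up to low-dimensional clusters, a spherical code with inner products at most $1/(t+1)$.

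A volume bound on such codes gives $\exp(O(k/t))$ choices at step $t$, and these multiply to $k^{O(k)}$. Part (a) of the next lemma has an exponent that is essentially quadratic in $1/t$, and hence summable. Part (b) ends the process.

**Lemma 3.3.** *Let $k\ge3$ and $0<\alpha\le1/5$. Suppose that $M$ unit vectors in $\mathbb R^k$ have pairwise inner products at most $\alpha$.*

*(a) $M\le\alpha^{-1}\binom{k+\ell}{\ell}$, where $\ell=\lceil24\alpha^2k\rceil$.*

*(b) If $\alpha\le k^{-2/3}/5$ and $k$ is sufficiently large, then $M<5k$.*

Part (a) is a weak form of the bound of Kabatiansky & Levenshtein (1978). Part (b) and its trace argument follow I. Balla's work on Tietäväinen's conjecture. Appendix A.2 proves both.

Let $Y_0$ be the set of shortest nonzero vectors of $L$, and fix a large absolute constant $k_0$. If $Y_0$ spans a proper subspace, that subspace is the only member of $\operatorname{Split}(L)$. Otherwise, if $k\le k_0$, we take the lines through the points of $Y_0$.

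In the remaining case we explore a search tree. Let $h_0$ be the largest power of two with $h_0\le k/10$. Let $h_*$ be the largest power of two with $9^{h_*}<k/5$. For each power of two $h\in[h_*,h_0]$, put

$$t_h=\lceil(k/h)^{3/4}\rceil .$$

A node is a triple $(Y,h,t)$ with $Y\subseteq Y_0$ and $0\le t\le t_h$. The root is $(Y_0,h_0,0)$. Let $\rho=\rho(Y,h)$ be the least radius for which some ball

$$B_x=\{y\in Y:\|y-x\|\le\rho\},\qquad x\in Y,$$

has dimension at least $h$. Each node follows the first applicable rule.

1. If $\dim Y\le0.9k$, output $\operatorname{dir}Y$.
2. If $t<t_h$, treat every $x\in Y$ with $\dim B_x\ge h$ as follows.
   - If $\dim B_x\ge k/5$, create the child $(\{y\in Y:\|y-x\|=\rho\},\,h,\,t+1)$. This is a *sphere step*.
   - Otherwise, perform a fibre step with $F=\operatorname{dir}B_x$.
3. If $h>h_*$, create the child $(Y,h/2,0)$.
4. Form the graph on $Y$ that joins points at distance less than $\rho$.
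   - If some component has dimension at least $h$, treat every $x$ in every such component. Take the smallest graph-metric ball $B$ about $x$ with $\dim B\ge h$, and perform a fibre step with $F=\operatorname{dir}B$.
   - Otherwise, output $\operatorname{dir}Z$ for every union $Z$ of components with $0.3k\le\dim Z\le0.7k$.

**Fibre step.** Create a child $(Z,h,t)$ for each fibre $Z$ of $Y$ over $F$ with $\dim Z>2k/3$. If there is no such fibre, consider all nonempty *slabs*

$$\{y\in Z: a\le\langle y,e\rangle\le a'\},$$

where $(W,e)$ is a rung of $L\cap F$ and $Z$ is a fibre of $Y$ over $W$. Output the direction space of each slab whose dimension lies in $[0.3k,0.7k]$.

The family $\operatorname{Split}(L)$ consists of the output subspaces of least dimension. Appendix A.3 proves that it satisfies Theorem 3.1.

## 4. Fast Algorithms for Symmetry Recovery

Let $X$ be a configuration that generates a lattice $L$ of rank $k$. We will select, equivariantly, a set of frames of $L$ that is a single orbit of $\operatorname{Aut}(X)$.

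Fix $U\in\operatorname{Split}(L)$. Suppose that we have an $\operatorname{Aut}(L\cap U)$-orbit of frames of $L\cap U$, and an $\operatorname{Aut}(L\cap U^\perp)$-orbit of frames of $L\cap U^\perp$. Their concatenations form a set $\Phi$ of frames of $L$. The group

$$\Gamma=\operatorname{Aut}(L\cap U)\times\operatorname{Aut}(L\cap U^\perp)$$

acts freely and transitively on $\Phi$. An orbit of a subgroup of $\Gamma$ is stored as one frame together with generators.

### 4.1. Intersecting Two Groups

Let $\Psi,\Psi'\subseteq\Phi$ be orbits of subgroups $H,H'\le\Gamma$. Among the pairs $(f,f')\in\Psi\times\Psi'$, keep those whose matrix $(\langle f_a,f'_{a'}\rangle)_{a,a'}$, read row by row, is lexicographically least. Write $\Psi\wedge\Psi'$ for the set of their first components.

**Lemma 4.1.** *The set $\Psi\wedge\Psi'$ is equivariant and is an orbit of $H\cap H'$. It is computable in $2^{O(k)}$ operations.*

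The proof, in Appendix A.4, divides the matrix into blocks along the splittings.

### 4.2. Stabilizing a Point Set

**Proposition 4.2.** *In $2^{O(k)}n$ operations, one can compute an equivariant subset of $\Phi$ that is an orbit of the stabilizer of $X$ in $\Gamma$.*

The proof, in Appendix A.5, slices $X$ one dimension at a time. The possible slicings are indexed by rungs, so Lemma 3.2 keeps the table of subproblems small.

### 4.3. Canonical Form and Total Complexity

The *signature* of a frame $f$ lists the numbers $\|f_i\|^2$, followed by the sorted, labelled coordinate vectors of $X$ in the basis $f$. Two signatures agree exactly when the linear map between the frames is an isomorphism of configurations.

We define a set of frames $\operatorname{Can}(X)$ recursively. In rank one, keep the frames of least signature. In higher rank, do the following for each $U\in\operatorname{Split}(L)$.

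1. Compute $\operatorname{Can}(R(L\cap U))$ and $\operatorname{Can}(R(L\cap U^\perp))$, using constant labels.
2. Concatenate their frames to obtain $\Phi$.
3. Apply Proposition 4.2 to $\Phi$ and $X$.

The signature is constant on each resulting orbit. Let $\operatorname{Can}(X)$ be the union of the orbits of least signature.

**Theorem 4.3.** *For every configuration of $n$ labelled points in $\mathbb Z^d$, generators of $\operatorname{Aut}(X)$, its orbits on $X$, and a canonical form are computable deterministically in time $\tilde O(2^{O(d)}n)$. An isomorphism between two configurations, if one exists, can be found in the same time.*

Appendix A.6 gives the proof, and Appendix A.7 bounds the bit lengths.

## 5. Applications

The proofs for this section are in Appendix A.8.

### 5.1. Recovery from the Cost Matrix

Symmetries depend only on which entries of $C$ are equal. We may therefore replace $C$ by any matrix $D$ with the same equalities between entries. For Euclidean costs in dimension $d$, the matrix of squared distances has rank at most $d+2$.

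**Theorem 5.1.** *Suppose that $D$ is a given integer matrix of rank $r\ge1$ and that $p,q$ are rational, all with $b$-bit entries. Generators and orbits of the full symmetry group of (1) are computable deterministically in time*

$$\tilde O\big(r^{O(1)}|S||T|+2^{O(r)}N\big).$$

*If the entries of $D$ lie in a number field of degree $\nu$ and are given by $b$-bit integer coordinates in a basis over $\mathbb Q$, the bound holds with $\nu r$ in place of $r$.*

The five groups in the synthetic experiments of Zhang et al. (2026) are all defined over fields of degree at most two.

### 5.2. Orbit Reduction without Free Actions

The following standard form of orbit reduction completes the transport algorithm. Let $S_1,\dots,S_m$ and $T_1,\dots,T_{m'}$ be the orbits of any group of symmetries. On each block $S_a\times T_c$, define weights $w_{ij}$, with sum $z_{ac}$, and a reduced cost $K_{ac}$:

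- For $\lambda=0$, let $K_{ac}$ be the least cost in the block, and let $w$ be the indicator of the entries that attain it.
- For $\lambda>0$, let $w_{ij}=e^{-C_{ij}/\lambda}$ and $K_{ac}=-\lambda\log z_{ac}$.

**Proposition 5.2.** *Let $\Pi$ solve (1) with cost $K$ and the orbit masses as marginals. Then $P_{ij}=\Pi_{ac}w_{ij}/z_{ac}$ solves the original problem.*

*Suppose further that $S,T\subset\mathbb Z^d$, the masses are rational, and the cost is a function of distance. Then the reduced problem for the full common isometry group of the two measures can be built in time $\tilde O(2^{O(d)}N)$, plus $O(m|T|)$ evaluations and arithmetic steps on costs and weights.*

### 5.3. Gromov–Wasserstein Equality and Lattice Isomorphism

**Corollary 5.3.** *For two rational probability measures, each supported on at most $n$ points of Euclidean $\mathbb Z^d$, one can decide in time $\tilde O(2^{O(d)}n)$ whether their Gromov–Wasserstein distance is zero.*

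**Corollary 5.4.** *For rank-$d$ lattices given by $b$-bit integer Gram matrices, isomorphism, generators of the automorphism group, and a canonical form are computable deterministically in time $2^{O(d)}\mathrm{poly}(b)$.*

## 6. Discussions

The results have four limitations.

1. They concern exact rational or algebraic data and say nothing about noise.
2. Rotations of large order in low dimension require number fields of large degree, where Theorem 5.1 is weak. We do not prove a single-exponential bound for arbitrary real coordinates.
3. The constants are very large, and the algorithm uses exponential space. We make no claim of practical speed.
4. If the only aim is to shrink an explicitly given linear program, colour refinement does so without finding a group (Grohe et al., 2014). It does not in general yield the true orbits, as the example in Section 1 shows, and it does not decide isomorphism.

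## 7. Conclusion

For exact integer data of logarithmic dimension or rank, the symmetry group of a transport problem can be recovered in polynomial time, with no condition on distance patterns or stabilizers. The reason is that every lattice splits equivariantly with a bounded number of choices per dimension. The same fact gives a single-exponential algorithm for lattice isomorphism.

## A. Proofs

### A.1. Proof of Lemma 3.2

We show that at most $2A^k$ rungs occur at each position $i$. This is clear in rank one.

In higher rank, a rung at position $i$ is determined by $U\in\operatorname{Split}(L)$ and one smaller rung. If $i\le j$, this is a rung of $L\cap U$ at position $i$. Otherwise it is a rung of $L\cap U^\perp$ at position $i-j$. By induction, the count is at most $A^{\min(j,k-j)}\cdot2A^{\max(j,k-j)}=2A^k$. ∎

We will also use the following consequence of the same induction. Let $B\ge A$. Suppose that a procedure spends at most $B^k$ operations in rank $k$, apart from recursive calls on $L\cap U$ and $L\cap U^\perp$ for each $U\in\operatorname{Split}(L)$. Then its total number of operations is at most

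$$(2k-1)B^k. \tag{4}$$

### A.2. Proof of Lemma 3.3

Write $s_{ij}$ for the inner products.

**(a)** Let $G_i$ be the Gegenbauer polynomials for the sphere in $\mathbb R^k$, normalized by $G_i(1)=1$. They define positive semidefinite kernels (Schoenberg, 1942). With $G_{-1}=0$, they satisfy

$$sG_i=a_iG_{i+1}+b_iG_{i-1},\qquad a_i=\frac{i+k-2}{2i+k-2}\ge\frac12,\qquad b_i=\frac{i}{2i+k-2}.$$

Since $\ell\le k$, we have $b_\ell\ge\ell/(3k)\ge8\alpha^2$. Put $u=G_\ell+4\alpha G_{\ell-1}$. Then

$$(s-2\alpha)u=a_\ell G_{\ell+1}+(4\alpha a_{\ell-1}-2\alpha)G_\ell+(b_\ell-8\alpha^2)G_{\ell-1}+4\alpha b_{\ell-1}G_{\ell-2}$$

has nonnegative coefficients. By the Schur product theorem, $(s-2\alpha)u(s)^2$ is a positive semidefinite kernel. Summing it over all pairs gives

$$\alpha\sum_{i\ne j}u(s_{ij})^2\le M(1-2\alpha)u(1)^2.$$

The matrix $E=(u(s_{ij}))$ therefore satisfies $\|E\|_F^2\le Mu(1)^2/\alpha$. Its trace is $Mu(1)$. Its rank is at most $\binom{k+\ell}{\ell}$, the dimension of the polynomials of degree at most $\ell$ in $k$ variables. The inequality $(\operatorname{tr}E)^2\le\operatorname{rank}(E)\|E\|_F^2$ proves (a).

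**(b)** If the claim fails, keep exactly $5k$ of the vectors. Let $J$ be the all-ones matrix, and put

$$E=(1-\alpha)I+\alpha J-(s_{ij}).$$

This matrix has nonnegative entries and zero diagonal. Hence $\operatorname{tr}E=0$ and $\operatorname{tr}E^3\ge0$.

Since $E\preceq(1-\alpha)I+\alpha J$, its largest eigenvalue is at most $1+k^{1/3}$ and all others are at most $1$. The cubes of its positive eigenvalues sum to at most $(6+o(1))k$.

The matrix $E-(1-\alpha)I$ has rank at most $k+1$. So at least $4k-1$ eigenvalues of $E$ equal $1-\alpha$, and at most $k+1$ are negative. The absolute values of the negative ones sum to at least $(4k-1)(1-\alpha)$. By convexity, the cubes of these absolute values sum to at least

$$\frac{(4k-1)^3(1-\alpha)^3}{(k+1)^2}=(64-o(1))k.$$

This contradicts $\operatorname{tr}E^3\ge0$. ∎

### A.3. Proof of Theorem 3.1

For the analysis, scale the shortest vectors to length one. Their pairwise distances are at least one. A nonempty subset $Z\subseteq Y_0$ lies in a ball of radius at most one within its affine hull. Packing balls of radius $1/2$ gives

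$$|Z|\le3^{\dim Z}. \tag{5}$$

The two initial cases thus satisfy (3) if $A\ge3^{k_0}$.

Now consider the search, and assume the theorem in smaller ranks. Since $Y_0=-Y_0$, the root has dimension $k$. Every rule treats all eligible choices, so the construction is equivariant. Every output is spanned by differences of shortest vectors. In Steps 1–5, all implicit constants are independent of $A$.

**Step 1: dimensions.** Consider a node with $\dim Y>0.9k$. By minimality of $\rho$, every open $\rho$-ball in $Y$ centred at a point of $Y$ has dimension less than $h$. By (5), it has at most $3^h$ points.

In a sphere step, $B_x$ is the union of such an open ball and the child set. By (2), the child has dimension at least $k/5-h\ge k/10$. Children of fibre steps have dimension above $2k/3$. Hence every output of rule 1 has dimension in $[0.1k,0.9k]$.

Every fibre step satisfies

$$F\subseteq\operatorname{dir}Y,\qquad h\le\dim F<k/5. \tag{6}$$

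Only the upper bound in rule 4 needs an argument. The graph ball preceding $B$ has dimension less than $h$, so it has at most $3^h$ points. Each closed graph neighbourhood also has at most $3^h$ points. Thus $|B|\le9^{h_*}<k/5$.

A fibre $Z$ over $F$ has $\operatorname{dir}Z\subseteq\operatorname{dir}Y\cap F^\perp$. Passing to it lowers the dimension by at least $h$.

**Step 2: angles.** We claim that at each node with $\dim Y>0.9k$, the set $Y$ lies on a sphere whose radius $\sigma$ satisfies

$$2t\,\sigma^2\le(t+1)\,\rho(Y,h)^2. \tag{7}$$

For $t=0$, use the unit sphere. For fixed $h$, the radius $\rho(Y,h)$ cannot decrease when $Y$ is replaced by a subset. So fibre steps preserve (7).

In a sphere step, $x$ lies on the old sphere. The points of that sphere at distance $\rho$ from $x$ lie on a sphere of squared radius

$$\rho^2\Big(1-\frac{\rho^2}{4\sigma^2}\Big)\le\rho^2\Big(1-\frac{t}{2(t+1)}\Big)=\frac{t+2}{2(t+1)}\,\rho^2 .$$

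This proves (7) for the child.

Centre the sphere and scale it to radius one. By (7), points originally at distance at least $\rho$ have inner product at most $1/(t+1)$. When $t=t_h$, this is at most

$$\alpha_h:=(h/k)^{3/4}\le1/5.$$

**Step 3: sizes.** We claim that $|Y|\le2^{O(h)}$ at every node. For $h=h_0$, this follows from (5) and $h_0>k/20$. Since sets only shrink along a path, it remains to prove the bound at nodes where rule 3 applies.

Take a maximal subset of $Y$ with pairwise distances at least $\rho$. The open $\rho$-balls about its points cover $Y$. Steps 1 and 2 and Lemma 3.3(a) give

$$|Y|\le3^h\alpha_h^{-1}\binom{k+\ell}{\ell},\qquad\ell=\big\lceil24h\sqrt{h/k}\,\big\rceil .$$

Since $h\ge h_*$, we have $\log k=O(h)$. This bounds the factor $\alpha_h^{-1}$, and also the binomial coefficient when $\ell=1$. For $\ell>1$,

$$\log\binom{k+\ell}{\ell}\le\ell\log\frac{2ek}{\ell}=O\Big(h\sqrt{h/k}\,\log\frac kh\Big)=O(h).$$

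**Step 4: the tree.** Give weight $h$ to each edge created by a sphere or fibre step, and weight zero to each edge created by rule 3.

By Step 1, the fibre steps on a path have total weight at most $k$. The sphere steps have total weight at most

$$\sum_hh\,t_h\le2k\sum_h(h/k)^{1/4}=O(k),$$

because $h$ ranges over powers of two below $k$. In particular, the depth is $O(k)$.

A node has at most $|Y|^2\le2^{O(h)}$ children, and a node following rule 3 has one. A descent that chooses each child uniformly therefore reaches any given leaf with probability at least $2^{-O(k)}$. So the tree has $2^{O(k)}$ nodes.

**Step 5: there is an output.** It suffices to show that every node has a child or an output. Two cases need checking.

First consider a fibre step that creates no child. Fix a frame $f$ of $L\cap F$, and put $W_i=\operatorname{span}(f_1,\dots,f_i)$. The only fibre over $W_0=0$ is $Y$, which has dimension above $2k/3$. No fibre over $F$ has dimension above $2k/3$. Choose the largest $i$ for which some fibre $Z$ over $W_{i-1}$ does.

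The values of $\langle y,f_i\rangle$, in increasing order, divide $Z$ into fibres $Z_1,Z_2,\dots$ over $W_i$. Each has dimension at most $2k/3$. Let $s\ge2$ be least with $\dim(Z_1\cup\dots\cup Z_s)>2k/3$.

Both $Z_1\cup\dots\cup Z_{s-1}$ and $Z_s$ are slabs of dimension at most $2k/3$. By (2), one of them has dimension above $k/3-1/2\ge0.3k$. Its direction space is output.

Next consider rule 4 when all components have dimension less than $h$. Adding one component to a union raises its dimension by at most $h\le k/10$. So some union has dimension in $[0.3k,0.7k]$.

In this case, points in different components are at distance at least $\rho$. For large $k_0$, we have $\alpha_{h_*}\le k^{-2/3}/5$. By Step 2 and Lemma 3.3(b), there are fewer than $5k$ components, and hence at most $2^{5k}$ unions.

**Step 6: counting outputs.** A node performs at most $3^k$ fibre steps. By (6) and Lemma 3.2, each uses at most $2kA^{k/5}$ rungs. For a given rung, a slab is determined by two of its points, so there are at most $9^k$ slabs.

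There is therefore a constant $c$, independent of $A$, with two properties: the search has at most $c^kA^{k/5}$ outputs, and at most $c^k$ of them do not come from slabs. Choose $A\ge\max(c^{10},3^{k_0})$. Let $j$ be the least output dimension.

- If $j\in[0.3k,0.7k]$, then $|\operatorname{Split}(L)|\le c^kA^{k/5}\le A^{0.3k}\le A^{\min(j,k-j)}$.
- Otherwise no slab contributes, and $j\in[0.1k,0.9k]$. Then $|\operatorname{Split}(L)|\le c^k\le A^{0.1k}\le A^{\min(j,k-j)}$.

This proves (3).

**Step 7: operations.** We prove by induction that, for a large constant $B\ge A$, at most $B^k$ operations suffice to compute $\operatorname{Split}(L)$ and to assemble the rungs of $L$ from those of its parts.

By (4), listing the rungs of any $L\cap F$ takes at most $2kB^{k/5}$ operations. Together with (F1) and the counts above, this bounds the search by $c_1^kB^{k/5}$ operations. Assembly takes at most $c_1^k$ more. Here $c_1$ may depend on $A$ but not on $B$. For sufficiently large $B$, the sum is at most $B^k$. Appendix A.7 shows that all numbers have polynomial length. ∎

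### A.4. Proof of Lemma 4.1

**Handling orbits.** The group $\Gamma$ acts faithfully on $R(L\cap U)\cup R(L\cap U^\perp)$, a spanning set of size $2^{O(k)}$. Hence $|\Gamma|\le2^{O(k^2)}$. By (F3), generating sets of subgroups of $\Gamma$ or $\Gamma\times\Gamma$ can be reduced to $O(k^2)$ elements, using $2^{O(k)}$ operations per generator. This provides two procedures.

- An orbit can be *partitioned* by an equivariant statistic that takes $s$ values. Each part is an orbit of the stabilizer of its value.
- A collection of $s$ orbits can be *merged* when their union is known to be an orbit of a subgroup. Since the action is free, that subgroup is generated by the groups of the parts and the elements carrying one representative to the others.

Each procedure takes $s\,2^{O(k)}$ operations.

**Correctness.** The pairs $(f,f')$ and $(gf,g'f')$ have the same matrix of inner products exactly when $g=g'$. So the minimizing pairs form one orbit of $H\cap H'$, acting diagonally. Equivariance follows from the definition.

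**Computation.** The recursive construction of a frame defines a binary tree of index intervals. Since splitting is equivariant, all frames in $\Phi$ have the same tree. Write $f_I=\operatorname{span}(f_a:a\in I)$.

If $I$ has children $I_1,I_2$, then $f_{I_1}\in\operatorname{Split}(L\cap f_I)$. For fixed $f_I$, there are thus at most $A^{\min(|I_1|,|I_2|)}$ possible values of $f_{I_1}$. Each determines $f_{I_2}$.

Let $I,J$ be tree intervals. Let $\mathcal P\subseteq\Phi\times\Phi$ be an orbit of a subgroup of $\Gamma\times\Gamma$, on which $f_I$ and $f'_J$ are constant. Define $\operatorname{Min}(\mathcal P,I,J)$ as the set of pairs whose $I\times J$ block is least. This set is an orbit of those elements of the subgroup that preserve the pairing between $f_I$ and $f'_J$. We compute it recursively.

- If $|I|>1$, partition $\mathcal P$ by $f_{I_1}$. For each part $\mathcal P'$, compute $\operatorname{Min}(\operatorname{Min}(\mathcal P',I_1,J),I_2,J)$. Merge the results whose block is least.
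- If $|I|=1<|J|$, do the same with the children of $J$.
- If $|I|=|J|=1$, the two vectors are determined up to sign. Partition into at most four parts, and merge the best ones.

This follows the row-by-row order. By induction, the number of base cases is at most $|I||J|A^{|I|+|J|}$. The recursion depth is at most $2k$. Applying the procedure to $\Psi\times\Psi'$ with $I=J=\{1,\dots,k\}$ proves the lemma. ∎

### A.5. Proof of Proposition 4.2

Let $W$ be spanned by the first $i$ vectors of a frame in $\Phi$, and let $Z\subseteq W$ be a nonempty finite labelled set. Put

$$\Gamma_{W,Z}=\{g\in\Gamma:gW=W,\ gZ=Z\},$$

where labels must be preserved. We construct an orbit $\Phi(W,Z)$ of $\Gamma_{W,Z}$ whose frames have their first $i$ vectors spanning $W$. The construction is equivariant in $(\Phi,W,Z)$.

For $i=0$, take $\Phi$. For $i>0$, consider each rung $(W',e)$ of a frame in $\Phi$ with $W'\oplus\operatorname{span}(e)=W$. Let $\Psi_0$ be the set of frames in $\Phi$ with this rung. It is an orbit of the stabilizer of the rung. Define the labelled slices

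$$Z_\tau=\{z\in W':z+\tau e\in Z\},$$

and let $\tau_1<\dots<\tau_s$ index the nonempty ones. Evaluating from the left, put

$$\Psi(W',e)=\Psi_0\wedge\Phi(W',Z_{\tau_1})\wedge\dots\wedge\Phi(W',Z_{\tau_s}).$$

By Lemma 4.1, this is an orbit of the subgroup that preserves $W'$, $e$ and every slice. That subgroup preserves $Z$. Hence the sorted list of labelled coordinates of $Z$ in $(f_1,\dots,f_i)$ is constant on $\Psi(W',e)$.

Let $\Phi(W,Z)$ be the union of the sets $\Psi(W',e)$ whose list is least. This definition is equivariant, so the union is invariant under $\Gamma_{W,Z}$. Conversely, two frames in the union give the same coordinates to $Z$. The element of $\Gamma$ carrying one to the other therefore lies in $\Gamma_{W,Z}$. So the union is exactly one orbit.

The required output is $\Phi(V,X)$. In its recursive evaluation, every set $Z$ is the projection onto $W$ of a fibre of $X$ over $W^\perp$. We evaluate each such subproblem once, in order of increasing $\dim W$.

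For a fixed rung, the slices of all these subproblems correspond to a partition of $X$. They require at most $n$ uses of Lemma 4.1, and sorting of lists of total length $n$. Lemma 3.2 bounds the number of rungs by $2kA^k$. Including merges and table lookups, the total is $2^{O(k)}n$ operations. ∎

### A.6. Proof of Theorem 4.3

We show by induction on the rank that $\operatorname{Can}(X)$ is an equivariant, nonempty set of frames of $L$, and is one orbit of $\operatorname{Aut}(X)$.

By (F1), the configuration $R(L\cap U)$ generates $L\cap U$ and has the same automorphism group. The same holds for $U^\perp$. The recursive calls therefore supply the data required in Section 4.

Theorem 3.1 and Proposition 4.2 show that $\operatorname{Can}(X)$ is nonempty and equivariant. In particular, it is invariant under $\operatorname{Aut}(X)$. Its frames have equal signatures, so any two differ by an automorphism. It is thus one orbit. We obtain generators by merging, using the faithful action of $\operatorname{Aut}(X)$ on $R(L)$.

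By equivariance, isomorphic configurations receive the same signature. Conversely, equal signatures give an isomorphism by mapping one frame to the other. The signature is therefore a canonical form. The orbits on $X$ are the connected components obtained by applying the generators to all points.

A basis of $L$ is obtained in $O(n)$ operations by inserting the points one at a time and keeping Hermite normal form. Below the top level, a call of rank $k$ has fewer than $2^{k+1}$ points. It spends $2^{O(k)}$ operations outside its recursive calls, so (4) bounds its total cost by $2^{O(k)}$.

The top level makes at most $2A^d$ such calls, and applies Proposition 4.2 to $X$ at most $A^d$ times. The total is $2^{O(d)}n$ operations. Factors polynomial in $d$ are absorbed into $2^{O(d)}$. ∎

### A.7. Bit Lengths

Every lattice $\Lambda$ that occurs is a sublattice of $\mathbb Z^d$ with integer inner products. Its covolume $v(\Lambda)$ is at least one, and so is the length of each nonzero vector.

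A recursive call passes from $\Lambda$, of rank $k$, to $\Lambda\cap U$ or $\Lambda\cap U^\perp$. Here $U$ has some dimension $j$ and is spanned by differences of shortest vectors. This includes the subspaces $F$ in fibre steps. The inequalities of Hadamard and Minkowski give

$$v(\Lambda\cap U)\le(2\sqrt k)^j\,v(\Lambda)^{j/k}.$$

By integrality, the projection of $\Lambda$ onto $U$ lies in the dual of $\Lambda\cap U$. Its covolume is thus at least $1/v(\Lambda\cap U)$, and so

$$v(\Lambda\cap U^\perp)\le v(\Lambda)\,v(\Lambda\cap U).$$

Since $(k-j)(1+j/k)\le k$, either child $\Lambda'$, of rank $k'$, satisfies

$$k'\log v(\Lambda')\le k\log v(\Lambda)+k^2\log(2\sqrt k).$$

The recursion depth is at most $d$, so all log-covolumes are polynomial in $d$ and $b$. By Minkowski's second theorem, the span of each lattice is spanned by integer vectors of polynomial bit length. By (F2), the lattice has a basis of polynomial bit length.

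Frame vectors generate rank-one lattices in this recursion. Every group element used is the linear map between two frames. All other quantities come from these objects and the input by (F1) or rational linear algebra. Distances are compared through their squares. Hence every operation takes time polynomial in $d$, $b$ and $\log n$. ∎

### A.8. Proofs for Section 5

**Theorem 5.1.** Let $V\subseteq\mathbb Q^T$ be the row space of $D$, with the standard inner product. Let $x_i$ be row $i$, and let $y_j$ be the projection onto $V$ of the $j$-th unit vector. Then $\langle x_i,y_j\rangle=D_{ij}$.

The column permutation of a symmetry is an isometry of $\mathbb Q^T$. It permutes the $x_i$, so it preserves $V$ and permutes the $y_j$. Conversely, an isometry of $V$ that permutes both indexed families preserves $D$.

Label each distinct point by two multisets: the masses of the rows it represents, and the masses of the columns it represents. Replace the labels by integers through sorting. Every automorphism of this configuration lifts to a symmetry of (1). Two lifts differ by permutations of identical rows, or identical columns, of equal mass. Lifts of generators, together with $O(N)$ transpositions, therefore generate the full group.

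Choose $r$ independent rows, forming a matrix $E$, and put $Q=EE^\top$. In this basis, the inner product has matrix $Q$. The points have coordinates $Q^{-1}Ex_i$ and $Q^{-1}Ee_j$. Multiplying by $\det Q$ makes these integers of length polynomial in $r$, $b$ and $\log N$. This preprocessing takes time $\tilde O(r^{O(1)}|S||T|)$, and Theorem 4.3 applies.

Over a number field, replace an entry with coordinates $(c_1,\dots,c_\nu)$ by $\sum_lc_l2^{(b+2)l}$. This map is $\mathbb Q$-linear and is injective on the entries. The original rows span a $\mathbb Q$-space of dimension at most $\nu r$. The new integer matrix thus has rank at most $\nu r$ and the same symmetries. ∎

**Proposition 5.2.** Let $P$ be any feasible plan, and let $\Pi$ be its matrix of block sums. Then $\Pi$ is feasible for the reduced problem. The contribution of block $(a,c)$ to (1) is at least

$$K_{ac}\Pi_{ac}+\lambda\Pi_{ac}(\log\Pi_{ac}-1).$$

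This is immediate for $\lambda=0$, and is the log-sum inequality for $\lambda>0$. Equality holds when the block is proportional to $w$.

The group is transitive on $S_a$ and on $T_c$. Within the block, $w$ therefore has row sums $z_{ac}/|S_a|$ and column sums $z_{ac}/|T_c|$. Since $p$ and $q$ are constant on orbits, the stated lift is feasible. It attains the lower bound, so it is optimal.

For the algorithm, let $X=S\cup T$, and label each point by its memberships and masses. Replace $x$ by $|X|x-\sum_{y\in X}y$. Every distance-preserving permutation of the centred set comes from a linear isometry of its span, so Theorem 4.3 gives the orbits. One row from each source orbit determines all $K_{ac}$ and $z_{ac}$. ∎

**Corollary 5.3.** The distance is zero exactly when the supports admit a measure-preserving isometry (Mémoli, 2011). Reject if the supports differ in size. Otherwise, label the points by their masses, centre both sets as above, and compare their canonical forms. ∎

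**Corollary 5.4.** By (F1), the isometries between two lattices are exactly the isomorphisms between their sets of Voronoi-relevant vectors. Apply Theorem 4.3 to these sets, which have fewer than $2^{d+1}$ points. ∎
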